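# A short proof of Pitman's representation of partially exchangeable random partitions

Claude

*Autonomous unpublished manuscript*

**Summary.** A random partition of the positive integers is *partially exchangeable* if the probability of each of its finite restrictions depends only on the class sizes, listed in order of least elements. Pitman showed that these are exactly the partitions in which, given a random sub-probability sequence $(P_i)$, each new integer joins the $i$th existing class with probability $P_i$ and otherwise starts a new class. He also showed that the $P_i$ are the almost sure frequencies of the classes. This note derives the whole theorem from one inequality, obtained by moving a single letter in a word, and the strong law for coin tossing. The proof uses no form of de Finetti's theorem, no martingales, no boundary theory and no enumeration of partitions.

*Mathematics Subject Classification:* 60G09, 60C05

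## 1 Introduction

Write $\mathbb N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Let $\Pi$ be a random partition of $\mathbb N$, and $\Pi_n$ its restriction to $[n]$. List the classes of $\Pi$ as $\mathscr A_1,\mathscr A_2,\ldots$ in *order of appearance*, that is, by increasing least elements. If there are only finitely many classes, complete the list with empty sets. The *empirical frequencies* are

$$F_{in}:=\frac{\#(\mathscr A_i\cap[n])}{n},\qquad \mathbf F_n:=(F_{1n},F_{2n},\ldots). \tag{1}$$

Kingman [7] described exchangeable random partitions by their ranked limiting frequencies. Pitman [9] found that keeping the frequencies in order of appearance leads to a representation of the larger class of partially exchangeable partitions. A proof of this representation has two tasks: to produce the limiting frequencies, and to find the law of $\Pi$ given them.

There are two established approaches, both recalled in the recent account of Gnedin [4, Sect. 2].

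Pitman [9, Sects. 3 and 4] shows by counting partitions that certain truncations of the sequence of class labels are conditionally exchangeable. The frequencies then exist by de Finetti's strong law. To find the conditional law, he computes it given the class sizes at time $n$, uses the Markov property of these sizes to condition on all later sizes as well, and applies reversed martingale convergence.

Kerov [6] starts from an explicit formula for the Martin kernel of a graph of compositions. He finds its limit points, and proves that they are extreme by the Kerov–Vershik ring theorem. Gnedin [3, Proposition 4] sketches both approaches in a more general setting. See also [2, Sect. 6.2] for the boundary theory.

Each approach passes an essential step to a general theorem. This suggests the following question.

**Question 1** *Can both the frequencies and the conditional law be read directly from the definition of partial exchangeability?*

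The answer is yes. Code partitions by words. On the event that the first few labels spell a word containing the letter $i$, multiplying by the empirical frequency of $i$ has nearly the same effect on expectations as appending $i$ to the word. Used twice, this rule shows that the frequencies are Cauchy in mean square. Used once more, it gives the conditional law. Almost sure convergence is left to the end, when it has become a statement about independent trials.

Section 2 states the theorem and the sources of the ideas used. The rule just described is Lemma 5 in Sect. 3, and the theorem is deduced from it in Sect. 4.

## 2 Results

**Definition 2** *A random partition $\Pi$ of $\mathbb N$ is* **partially exchangeable** (**PE**) *if there is a function $p$ on finite sequences of positive integers such that*

$$\mathbb P(\Pi_n=\{A_1,\ldots,A_k\})=p(\#A_1,\ldots,\#A_k)$$

*whenever $n\ge1$ and $A_1,\ldots,A_k$ are the classes of a partition of $[n]$ in order of appearance.*

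Let $S$ be the set of sequences $x=(x_1,x_2,\ldots)$ with $x_i\ge0$ and $\sum_i x_i\le1$. The following is Theorem 6 of [9].

**Theorem 3** (Pitman) *For a random partition $\Pi$ of $\mathbb N$, these two conditions are equivalent:*

(i) *$\Pi$ is PE.*

(ii) *There is an $S$-valued random sequence $\mathbf P=(P_1,P_2,\ldots)$, on the same probability space as $\Pi$, such that for all $m,k\ge1$, on the event that $\Pi_m$ has $k$ classes,*

$$\mathbb P(m+1\in\mathscr A_i\mid \mathbf P,\Pi_m)=\begin{cases}P_i, & 1\le i\le k,\\ 1-P_1-\cdots-P_k, & i=k+1.\end{cases} \tag{2}$$

*Moreover, every sequence $\mathbf P$ as in* (ii) *satisfies*

$$P_i=\lim_{n\to\infty}F_{in}\quad\text{a.s.},\qquad i=1,2,\ldots, \tag{3}$$

*and is therefore almost surely unique.*

The number of classes may be finite or infinite, some $P_i$ may vanish, and $\sum_iP_i$ may be less than 1. The proof treats all these cases together. As in [9, Corollary 7], the theorem yields a moment formula.

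**Corollary 4** *The functions $p$ of PE partitions of $\mathbb N$ correspond bijectively to the distributions of $S$-valued sequences $\mathbf P$, through*

$$p(n_1,\ldots,n_k)=\mathbb E\left[\prod_{i=1}^kP_i^{\,n_i-1}\prod_{i=1}^{k-1}(1-P_1-\cdots-P_i)\right]. \tag{4}$$

Indeed, any $\mathbf P$ can be used to grow a partition by (2), and multiplying the conditional probabilities gives (4). By the theorem, every PE partition arises in this way. Finally, $p$ determines the law of $\Pi$, hence that of $\mathbf P$ by (3).

Besides the elementary properties of expectation and conditioning, the proof of Theorem 3 uses three standard facts:

- The space $L^2$ is complete.
- A finite Borel measure on $[0,1]^{\mathbb N}$ is determined by its integrals of continuous functions of finitely many coordinates.
- The proportion of successes in independent Bernoulli trials converges almost surely to the success probability.

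The last fact is needed only for (3), where [9] uses it too.

Several ingredients have earlier sources. The coding by words is Pitman's classification process. The identity (6) below is an instance of the symmetry that he proves by counting in [9, Lemmas 14 and 15]. That a rearrangement preserves probability when it keeps the order of first appearances is also noted in [4, Sect. 2]. Showing that frequencies are Cauchy in mean square is de Finetti's own method for exchangeable sequences [1]. See [5, Chap. 1] and [8] for related elementary arguments in that setting. The construction from independent variables at the end of Sect. 4 is the one used by Pitman and Yakubovich [10, Sect. 2], and is close to the paintbox in [3, Sect. 5].

The contribution here is to reduce both tasks to the single estimate (5). This estimate replaces the counting, the Markov property, de Finetti's strong law and the martingale convergence theorem in [9]. It also makes the kernel asymptotics and the extremality argument of [6] unnecessary.

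## 3 Partitions as words

Put $Y_n=i$ if $n\in\mathscr A_i$. A *word* is a finite sequence of positive integers, its *letters*. Concatenation of words is written by juxtaposition. Call a word *admissible* if its distinct letters make their first appearances in the order $1,2,3,\ldots$. Recording $\Pi_n$ as $Y_1\cdots Y_n$ identifies the partitions of $[n]$ with the admissible words of length $n$, and class sizes with letter counts. So $\Pi$ is PE iff admissible words with the same letter counts have the same probability.

For a word $w$ of length $m$, let

$$I_w:=1(Y_1\cdots Y_m=w).$$

Note that $I_w=0$ if $w$ is not admissible.

**Lemma 5** *Let $\Pi$ be PE, let $w$ be a word of length $m$ that contains the letter $i$, and let $g:[0,1]^{\mathbb N}\to[0,1]$. Then for $1\le \ell\le n$,*

$$\Big|\,\mathbb E\big[g(\mathbf F_n)\,F_{i\ell}\,I_w\big]-\mathbb E\big[g(\mathbf F_n)\,I_{wi}\big]\Big|\le\frac m\ell. \tag{5}$$

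*Proof.* Let $m<r\le n$. The words of length $n$ that begin with $w$ and have $i$ in place $r$ are mapped bijectively onto the words of length $n$ that begin with $wi$ by moving that letter to place $m+1$:

$$w\,u\,i\,v\ \longmapsto\ w\,i\,u\,v .$$

The move preserves the letter counts. Because $i$ already occurs in $w$, it also preserves the order of first appearances. So two corresponding words are either both inadmissible, or both admissible with the same probability and the same value of $\mathbf F_n$. Summing over these words gives

$$\mathbb E\big[g(\mathbf F_n)\,1(Y_r=i)\,I_w\big]=\mathbb E\big[g(\mathbf F_n)\,I_{wi}\big]. \tag{6}$$

For $r\le m$ the two sides of (6) differ by at most 1, as both lie in $[0,1]$. Now average over $r=1,\ldots,\ell$. □

## 4 Proof of Theorem 3

Assume (i). Fix $i$, and let $w$ be a word of length $m$ containing $i$. Apply Lemma 5 first to $w$ with $g(x)=x_i$, and then to $wi$ with $g=1$ and both indices equal to $n$. This gives

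$$\big|\,\mathbb E[F_{in}F_{i\ell}I_w]-\mathbb E[I_{wii}]\,\big|\le\frac m\ell+\frac{m+1}n,\qquad \ell\le n.$$

So $\mathbb E[F_{i\ell}^2I_w]$, $\mathbb E[F_{i\ell}F_{in}I_w]$ and $\mathbb E[F_{in}^2I_w]$ have the same limit as $\ell,n\to\infty$. Therefore

$$\mathbb E\big[(F_{i\ell}-F_{in})^2I_w\big]\to0. \tag{7}$$

Sum (7) over the words $w$ that end at their first $i$. The corresponding events are disjoint, and outside their union $F_{in}=0$ for every $n$. The term indexed by $w$ is at most $\mathbb E[I_w]$, and these bounds sum to at most 1. Dominated convergence now gives $\mathbb E[(F_{i\ell}-F_{in})^2]\to0$. Hence $F_{in}$ converges in $L^2$ to some $P_i$. The inequalities $P_i\ge0$ and $P_1+\cdots+P_k\le1$ are inherited from $\mathbf F_n$ almost surely, so $\mathbf P=(P_i)$ can be chosen with values in $S$.

Next take $g$ in (5) to be a continuous function of finitely many coordinates, and let $\ell=n\to\infty$. All the variables are bounded and converge in probability, so

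$$\mathbb E\big[g(\mathbf P)\,P_i\,I_w\big]=\mathbb E\big[g(\mathbf P)\,I_{wi}\big]. \tag{8}$$

Each side is the integral of $g$ against a finite measure on $[0,1]^{\mathbb N}$. These measures must coincide, so (8) holds for every bounded Borel $g$. As $w$ is an arbitrary word containing $i$, this is the first line of (2). The second line follows, since $k+1$ is the only other possible value of $Y_{m+1}$. This proves (ii).

Conversely, let $\mathbf P$ be any sequence as in (ii), and let $w$ be an admissible word with letter counts $n_1,\ldots,n_k$. Multiplying the conditional probabilities (2) along $w$ gives

$$\mathbb E[I_w\mid\mathbf P]=\prod_{i=1}^kP_i^{\,n_i-1}\prod_{i=1}^{k-1}(1-P_1-\cdots-P_i). \tag{9}$$

The expectation of (9) depends only on $(n_1,\ldots,n_k)$, which proves (i).

It remains to prove (3) for this $\mathbf P$. By (9), the conditional law of $\Pi$ given $\mathbf P=x$ is the law produced by (2) with the constant sequence $x\in S$. So it suffices to prove (3) for one realization of that law. Take independent variables $Z_1,Z_2,\ldots$, each equal to $i$ with probability $x_i$, and to $\infty$ with probability $1-\sum_ix_i$. Define

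$$Y_1:=1,\qquad Y_r:=\min\big\{Z_r,\ 1+\max(Y_1,\ldots,Y_{r-1})\big\}\quad(r\ge2).$$

These labels obey (2) with $\mathbf P=x$. If exactly one of $Y_r$ and $Z_r$ equals $i$, then $Y_r<Z_r$, so $r$ starts a new class, and the label of that class is at most $i$. This can happen for at most $i$ values of $r$. Thus

$$\Big|F_{in}-\frac1n\sum_{r=1}^n1(Z_r=i)\Big|\le\frac in ,$$

and the strong law for Bernoulli trials gives $F_{in}\to x_i$ almost surely. □
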